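# Thick-Point Attention: Sharp Width Laws for Gauge-Invariant Transformers on Laplacian Eigenmaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauge-invariant spectral attention is motivated by Laplacian eigenmaps and applied to surface meshes. Its output-mismatch bound excludes this combination, because the eigenmap kernel of a surface diverges on the diagonal. We determine what the layer computes in this case, on the periodic planar grid with $N$ nodes and $r$ Gaussian projections. As the ReLU threshold rises, the continuum limit passes from mean pooling, through kernels with a singularity $|x-y|^{-\beta}$ for $0<\beta<2$, to the identity. Exponent $\beta$ requires width $r=N^{\beta/4+o(1)}$. Separate query and key thresholds reduce this to $N^{(\beta/4)^2+o(1)}$, which we prove optimal among all nonnegative coordinatewise feature maps. At width $N^{o(1)}$, such maps can converge only to a mixture of the identity and mean pooling. A signed feature map reaches the same kernels at any super-polylogarithmic width.

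## 1 Introduction

The Gauge-Invariant Spectral Transformer (GIST) of Rigotti, Thumiger and Frick [1] uses random spectral embeddings $f(P)R$ as the queries and keys of linear attention, with feature map $\mathrm{ReLU}(x-\theta)$. Its design starts from the resistance distance and the corresponding embedding, the Laplacian eigenmap $f(\lambda)=\lambda^{-1/2}$. Its guarantee on attention outputs requires bounded embeddings, and so excludes this filter on surfaces [1, Corollary A.8 and Remark A.9(i)].

We ask: *which continuum operators can this layer compute from the eigenmaps of a surface, and how many random projections does it need?*

**Two obstacles to a continuum limit.** The first is a *vanishing signal*. Eigenmap inner products between distant nodes stay bounded while squared norms grow like $\log N$, so their correlations tend to zero. The second is *sparse activation*. A high threshold amplifies small correlations, but it may switch off every coordinate of a query. Accuracy of the projected inner products does not determine how these effects balance.

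**Main contributions.** We answer the question on the flat torus by:

1. finding the continuum limit of thresholded attention, with a necessary and sufficient condition on the width;
2. proving that untying the two thresholds squares the width exponent, and that no nonnegative coordinatewise feature map does better;
3. showing that such maps have only trivial limits at subpolynomial width, whereas signed maps avoid this obstruction.

## 2 Related works

**Continuum limits of graph transformers.** The closest guarantees are those of [1] and of Porras-Valenzuela et al. [2]. Both assume bounded positional encodings. Gaussian projections of eigenmaps are a variant of the resistance sketch of Spielman and Srivastava [3]. Von Luxburg et al. [4] showed that resistances on large neighborhood graphs lose their global information at leading order.

**Linear attention.** Nonnegative features are standard in linear attention [5, 6], and polynomial features are a known alternative [7]. Recent lower bounds treat the worst-case error of unbiased softmax estimators [8] and nonnegative feature rank on a three-token task [9]. For softmax attention, Chen et al. [10] find a temperature transition between a contractive regime and one that leaves tokens unchanged.

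**Locality-sensitive filters.** Unequal Gaussian thresholds and hypercontractive lower bounds are established tools in near-neighbor search [11, 12]. We borrow both ideas. Proposition A.3 is a direct adaptation of that style of lower bound.

**Gaussian free fields.** High level sets of the planar free field, called thick points, are governed by multiplicative chaos [13, 14, 15]. The critical value $2$ below, and the fractional-moment method in Stage 2, come from that theory. Maximal correlations have been used to decouple free fields in higher dimensions [16].

**Positioning.** The thick-point results concern one field, while attention is a ratio of sums over a growing number of fields. The filter bounds concern expected scores, which may be far from typical scores. Our main lower bound applies to the normalized output with no moment or regularity assumption on the features. To our knowledge, it gives the first sharp width law for gauge-invariant attention with a divergent kernel.

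## 3 Approach

### 3.1 Preliminaries

**Mesh and embeddings.** Let $n=2^J$ and $N=n^2$. Let $V=(n^{-1}\mathbb Z/\mathbb Z)^2\subset\mathbb T^2$ carry nearest-neighbor edges, and let $|x|$ be the $\ell^\infty$ distance to the origin. With $\Delta$ the combinatorial Laplacian, put
$$K=2\pi\Delta^\dagger,\qquad \sigma^2=K_{ii},\qquad g=\sigma^{-1}K^{1/2}R,$$
where $R\in\mathbb R^{N\times r}$ has independent standard Gaussian entries. By Lemma A.6, $\sigma^2=\tfrac12\log N+O(1)$.

Up to a scalar, the rows $g_i=(g_i^s)_{s\le r}$ are the eigenmap embeddings of [1]. The columns are independent Gaussian free fields of unit variance.

**Attention.** Coordinatewise feature maps $\varphi,\psi:\mathbb R\to\mathbb R$ define
$$w_{ij}=\sum_{s=1}^r\varphi(g_i^s)\psi(g_j^s),\qquad Z_i=\sum_jw_{ij},\qquad A_{ij}=w_{ij}/Z_i.$$
A row with $Z_i=0$ is set to zero. GIST takes $\varphi(x)=\psi(x)=(x-\theta)_+$, and our scaling measures $\theta$ in standard deviations. The width and feature maps may depend on $N$, but not on the draw of $R$.

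**Discretization invariance.** The layer *converges to* a probability measure $\nu$ on $\mathbb T^2$ if
$$\sum_jA_{0j}v(j)\longrightarrow\int v\,d\nu\quad\text{in probability, for every continuous }v.$$
By translation invariance, the limiting operator is then $v\mapsto\int v(\cdot+y)\,\nu(dy)$.

Let $G$ be the mean-zero solution of $-\nabla^2G=2\pi(\delta_0-1)$, so that $G(x)=\log(1/|x|)+O(1)$. Define
$$\nu_\beta(dx)=\frac{e^{\beta G(x)}\,dx}{\int e^{\beta G}}\quad(0\le\beta<2),\qquad \nu_\beta=\delta_0\quad(\beta\ge2).$$
Thus $\nu_0$ is mean pooling and $\delta_0$ is the identity. For $0<\beta<2$ the density is comparable to $|x|^{-\beta}$. By Lemma A.6, it is the limit of exact softmax attention with logits equal to $-\pi\beta$ times the effective resistance.

### 3.2 Our approach: attention between thick points

The following heuristic explains the exponents. Give queries the threshold $\gamma_1\sigma$ and keys the threshold $\gamma_2\sigma$. A correlation $G/\sigma^2$ multiplies the probability of joint activation by about $e^{\gamma_1\gamma_2G}$, so $\beta=\gamma_1\gamma_2$.

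A coordinate exceeds $\gamma\sigma$ with probability about $N^{-\gamma^2/4}$. A query has only $r$ coordinates, so it needs $r\gtrsim N^{\gamma_1^2/4}$. Each column contains $N$ keys, so $\gamma_2$ can approach $2$ at no cost in the exponent. Equal thresholds force $\gamma_1=\sqrt\beta$, whereas separate thresholds allow $\gamma_1$ to approach $\beta/2$.

## 4 Results

The statements here are informal. Appendix A gives precise versions and complete proofs.

### 4.1 Theoretical guarantees: the threshold selects the operator

**Proposition 4.1 (informal version of Proposition A.1).** *Let $\theta/\sigma\to\gamma$. The GIST layer converges if and only if the expected number of active coordinates per query tends to infinity. Its limit is then $\nu_{\gamma^2}$.*

*Proof sketch.* A fractional-moment bound gives a law of large numbers over the active columns. For $\gamma^2\ge2$, the mass near the query diverges while the distant mass stays tight.

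In particular, a threshold of a bounded number of standard deviations gives only mean pooling, however large the width.

### 4.2 The optimal width

**Proposition 4.2 (informal version of Proposition A.2).** *With nonnegative coordinatewise features and width $N^\alpha$, no limiting density is more singular than $|x|^{-4\sqrt\alpha}$. At width $N^{o(1)}$, every limit is a mixture of the identity and mean pooling.*

*Proof sketch.* Expected scores can be dominated by events that almost never occur. We therefore group keys into squares and truncate the mass of each square. The scale is chosen separately for each column, so that the truncated first moment is accurate up to a constant. A Gaussian change of measure then bounds the influence of the query.

Table 1 collects the consequences (Corollary A.5). Attention costs $O(Nrd)$ for $d$-dimensional values.

*Table 1: Width for convergence to $\nu_\beta$, $0<\beta<2$. The first three exponents are both necessary and sufficient.*

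| Coordinatewise features | Width | Case $\beta=1$ |
|---|---|---|
| ReLU, one threshold | $N^{\beta/4+o(1)}$ | $N^{1/4+o(1)}$ |
| ReLU, two thresholds | $N^{\beta^2/16+o(1)}$ | $N^{1/16+o(1)}$ |
| Best nonnegative maps | $N^{\beta^2/16+o(1)}$ | $N^{1/16+o(1)}$ |
| Signed polynomial | any $(\log N)^{\omega(1)}$ suffices | the same |

Proposition A.3 extends the exponent $\beta^2/16$ to nonnegative features that mix coordinates arbitrarily, under a condition on the normalizer.

## 5 Conclusions

Laplacian eigenmaps do yield discretization-invariant attention on the flat torus, and the ReLU threshold determines the limiting kernel. With nonnegative coordinatewise features, each kernel $\nu_\beta$ with $0<\beta<2$ requires polynomial width. A second threshold attains the optimal exponent.

**Limitations and future work.** The results concern one layer, Gaussian projections and a regular grid. The main lower bound uses translation invariance, and we have not extended it to irregular meshes. The experiments in [1] use the FastRP filter, to which these width laws do not apply. Our statements are asymptotic, and the $o(1)$ terms may dominate at practical mesh sizes. We do not know whether the normalizer condition in Proposition A.3 can be removed.

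## A Proofs

### A.1 Full statements

All statements also hold along subsequences of mesh sizes.

**Proposition A.1 (Thresholds).** *Let $\varphi(x)=(x-\theta_1)_+$ and $\psi(x)=(x-\theta_2)_+$, with $\theta_1,\theta_2\ge0$. Put $\pi_a=\mathbb P(g_0^1>\theta_a)$.*

*(i) If the layer converges, then $r\pi_1\to\infty$.*

*(ii) Suppose $r\pi_1\to\infty$ and $\theta_a/\sigma\to\gamma_a<\infty$ for $a=1,2$. If $\gamma_2<2$ or $\theta_1=\theta_2$, the layer converges to $\nu_{\gamma_1\gamma_2}$.*

The lower bound allows arbitrary processing of the query.

**Proposition A.2 (Nonnegative additive scores).** *Let $w_{ij}=\sum_{s\le r}\Psi_s(g_i,g_j^s)$, with measurable $\Psi_s:\mathbb R^r\times\mathbb R\to[0,\infty)$. Suppose the layer converges to $\nu$.*

*(i) If $r\le N^{\alpha+o(1)}$ with $\alpha<1$, then off the origin $\nu$ has a density bounded by $C_{\beta'}|x|^{-\beta'}$, for every $\beta'>4\sqrt\alpha$.*

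*(ii) If $r=N^{o(1)}$, then $\nu=a\delta_0+(1-a)\,dx$ for some $a\in[0,1]$.*

**Proposition A.3 (General nonnegative features).** *For any $r$, let $w_{ij}=\sum_{t\le D}\varphi_t(g_i)\psi_t(g_j)$, with measurable $\varphi_t,\psi_t:\mathbb R^r\to[0,\infty)$ and $\mathbb E\psi_t(g_0)<\infty$. Fix $\kappa\ge1$ and put*
$$\bar Z=N\sum_t\varphi_t(g_0)\,\mathbb E\psi_t(g_0),\qquad \mathcal N=\{0<\bar Z/\kappa\le Z_0\le\kappa\bar Z\}.$$
*If $2\le D\le\kappa N$, then*
$$\mathbb E[A_{0j};\mathcal N]\le\frac\kappa N\exp\Big(\frac{2|K_{0j}|}{\sigma^2}\sqrt{\log D\,\log(\kappa N)}\Big).$$
*If $\liminf\mathbb P(\mathcal N)>0$ and the layer converges to $\nu_\beta$ with $0<\beta<2$, then $D\ge N^{\beta^2/16-o(1)}$.*

**Proposition A.4 (Signed features).** *Let $0<\beta<2$ and $\log r/\log\log N\to\infty$. There are polynomials $\varphi=\psi$ for which the layer converges to $\nu_\beta$.*

**Corollary A.5 (Width laws).** *Let $0<\beta<2$. Among layers converging to $\nu_\beta$, the minimum of $\limsup\log r/\log N$ is $\beta/4$ for ReLU with one nonnegative threshold. It is $\beta^2/16$ for ReLU with two thresholds, and also for the whole class in Proposition A.2.*

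**Tools.** For jointly Gaussian vectors $X,Y$, let $\rho(X,Y)$ be the largest correlation between a linear function of $X$ and one of $Y$. Nelson's hypercontractivity theorem [17, Chapter 5] states that, for $f,h\ge0$ and $p,q\ge1$,
$$\mathbb E f(X)h(Y)\le\|f(X)\|_p\|h(Y)\|_q\quad\text{if }(p-1)(q-1)\ge\rho(X,Y)^2.\tag{1}$$
For independent centered $Y_s$ and $1\le a\le2$, we have $\mathbb E|\sum Y_s|^a\le2\sum\mathbb E|Y_s|^a$ [18].

A standard Gaussian pair with correlation $\rho$ has density
$$M_\rho(z,\xi)=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho z\xi-\rho^2(z^2+\xi^2)}{2(1-\rho^2)}\tag{2}$$
with respect to an independent pair. The exponent equals $\xi^2/2-(\xi-\rho z)^2/(2-2\rho^2)$, so
$$M_\rho(z,\xi)\le2e^{\rho z\xi-\rho^2z^2/2}\qquad(|\rho|\le1/2).\tag{3}$$

**Conventions.** A *square of level $k\le J$* is a translate in $V$ of $V\cap[0,2^{-k})^2$. A node is a square of level $J$. Squares are subdivided dyadically. In the lemmas, $g$ denotes one column, $\rho(B,B')=\rho(g_B,g_{B'})$, and $\mathbb P_z$ is the law given $g_0=z$. Constants $c,C$ do not depend on $N$, which is taken large.

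### A.2 Stage 1: the Green's function and correlations between squares

**Lemma A.6.** *Uniformly in $i,j$, we have $K_{ij}=-\log(|i-j|\vee n^{-1})+O(1)$. For each $\delta>0$, $K_{0j}-G(j)\to0$ uniformly on $|j|\ge\delta$.*

*Proof.* By symmetry take $j=(x,y)$ with $|y|\le x\le1/2$. Fourier transforming in $y$ and solving the recurrence in $x$ gives
$$K_{0j}=2\pi\Big[\frac{1-n^{-2}}{12}-\frac{x(1-x)}2\Big]+\sum_{a\ne0}\frac{\pi\cos(2\pi ay)}{n\sinh\omega_a}\,\frac{e^{-n\omega_ax}+e^{-n\omega_a(1-x)}}{1-e^{-n\omega_a}}.$$
Here $-n/2<a\le n/2$ and $\sinh(\omega_a/2)=|\sin(\pi a/n)|$. Both $n\omega_a$ and $n\sinh\omega_a$ are comparable to $|a|$ and equal $2\pi|a|(1+O(a^2/n^2))$.

Terms with $|a|\le1/(x\vee n^{-1})$ equal $(2|a|)^{-1}+O(x+n^{-1}+e^{-c|a|})$. Every term is $O(e^{-c|a|x}/|a|)$. Summing proves the first claim. For $x\ge\delta$, dominated convergence gives uniform convergence to the corresponding expansion of $G$. ∎

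**Lemma A.7.** *There are absolute constants $k_0\ge3$ and $C$ with the following property. Let $B,B'$ be squares of levels $k,k'\ge k_0$ at distance at least $2^{-l}$, where $0\le l\le k\wedge k'$. Then*
$$\rho(B,B')\le\frac{l+C}{\sqrt{kk'}}.$$
*The same holds under $\mathbb P_z$ if both squares are at distance at least $1/4$ from the origin.*

*Proof.* Put $K^0=2\pi(\Delta+N^{-1})^{-1}$ and $Q=N^{-1}(K^0)^2$. The eigenvalue of $\Delta$ at frequency $a\in(-n/2,n/2]^2$ is at least $16\|a\|_2^2/N$. Hence $Q_{ii}\le C$, and each eigenvalue of $K-K^0$ is bounded in absolute value by the corresponding eigenvalue of $Q$. Therefore
$$|f^\top(K-K^0)h|\le(f^\top Qf)^{1/2}(h^\top Qh)^{1/2}.\tag{4}$$
In particular, $K^0$ satisfies the first estimate of Lemma A.6.

The matrix $K^0$ is a multiple of the Green's function of a killed random walk. Let $\Pi^B_{ij}$ be the probability that this walk, started at $i$, first enters $B$ at $j$. The strong Markov property gives $K^0_{VB}=\Pi^BK^0_{BB}$. Thus, for every $j\in B$,
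$$\sum_{j'\in B}\Pi^B_{ij'}\le\frac{K^0_{ij}}{k\log2-C}.\tag{5}$$

Under covariance $K^0$, the squared maximal correlation is the spectral radius of
$$K^0_{BB'}(K^0_{B'B'})^{-1}K^0_{B'B}(K^0_{BB})^{-1}=\Pi^{B'}_{BB'}\Pi^B_{B'B}.$$
This matrix is nonnegative. By (5), its row sums are at most $(l+C)^2/((k-C)(k'-C))$.

Likewise, $Q_{BB}(K^0_{BB})^{-1}=N^{-1}K^0_{BV}\Pi^B$ is nonnegative, and its $j$th row sum is at most $Q_{jj}/(k\log2-C)$. So $f^\top Qf\le(C/k)f^\top K^0f$ for $f$ supported on $B$, and similarly for $B'$. By (4), for $k_0$ large enough,
$$\rho(B,B')\le\frac{l+C}{\sqrt{kk'}}\Big(1+\frac Ck+\frac C{k'}\Big).$$
Since $l\le k\wedge k'$, this proves the first claim.

For squares at distance at least $1/4$ from the origin, the first claim gives $\rho(0,B)\le C/\sqrt{Jk}$ and $\rho(0,B')\le C/\sqrt{Jk'}$. Conditioning on $g_0$ leaves a maximal correlation of at most
$$\frac{\rho(B,B')+\rho(0,B)\rho(0,B')}{\sqrt{(1-\rho(0,B)^2)(1-\rho(0,B')^2)}},$$
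which proves the second claim. ∎

### A.3 Stage 2: fractional moments of local functions

**Lemma A.8.** *Fix $\epsilon\in(0,1)$ and put $\eta=\epsilon/3$. Subdivide a square $\Omega$ of level $k_0$ into squares $b$ of level $k$. Let $U_b\ge0$ be functions of $g_b$ with $\mathbb EU_b=u$ and $\mathbb EU_b^2\le u$. Put $S=\sum_bU_b$.*

*(a) If $u\ge4^{-(1-\epsilon)k}$, then $\mathbb ES^{1+\eta}\le C_\epsilon(\mathbb ES)^{1+\eta}$.*

*(b) If $u\le4^{-(1+\epsilon)k}$, then $\mathbb E[1\wedge S]\ge c_\epsilon\mathbb ES$.*

*The lemma also holds under $\mathbb P_z$, uniformly in $z$, if $\Omega$ is at distance at least $1/4$ from the origin.*

*Proof.* Fix $b$. For each level-$k$ square that neither equals nor neighbors $b$, take its largest ancestor that neither equals nor neighbors the ancestor of $b$ at the same level. Diagonal neighbors count as neighbors. These ancestors, together with $b$ and its neighbors, partition $\Omega$ into squares $O$, with boundedly many at each level $l$. Lemma A.7, or the trivial bound for $b$ and its neighbors, gives
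$$\rho(b,O)^2\le\varrho_l:=1\wedge\frac{l+C_1}k.$$

Let $S_O=\sum_{b'\subset O}U_{b'}$. Apply (1) with $q=1/\eta$ and $p=1+\varrho_l\eta/(1-\eta)\le2$. Since $\mathbb EU_b^p\le u$ by Hölder's inequality,
$$\mathbb E[U_bS_O^\eta]\le u^{1/p}(4^{k-l}u)^\eta=u\,(4^{k-l}u^{1-t_l})^\eta,\qquad t_l=\frac{\varrho_l}{1-\eta+\eta\varrho_l}.$$
Using $S^\eta\le\sum_OS_O^\eta$ and summing over $b$ yields
$$\mathbb ES^{1+\eta}\le C\,\mathbb ES\sum_{l=k_0}^k(4^{k-l}u^{1-t_l})^\eta.\tag{6}$$

In case (a), use $t_l\le\varrho_l/(1-\eta)$ to get
$$4^{k-l}u^{1-t_l}\le C\,4^ku\;4^{-l(1-(1-\epsilon)/(1-\eta))}.$$
This decays geometrically in $l$, and $4^ku=4^{k_0}\mathbb ES$. So (6) proves (a).

In case (b), use $1-t_l\ge(1-\eta)(1-\varrho_l)$ to get
$$4^{k-l}u^{1-t_l}\le C\,4^{-(k-l)((1+\epsilon)(1-\eta)-1)}.$$
This decays geometrically in $k-l$, so $\mathbb ES^{1+\eta}\le C_\epsilon\mathbb ES$. For a large constant $T$, it follows that $\mathbb E[S;S>T]\le\mathbb ES/2$. Hence $\mathbb E[1\wedge S]\ge\mathbb ES/(2T)$. ∎

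### A.4 Stage 3: convergence of thresholded attention

*Proof of Proposition A.1.* The row vanishes with probability at least $(1-\pi_1)^r\ge e^{-2r\pi_1}$. This proves (i).

For (ii), put $\beta=\gamma_1\gamma_2$ and $F_a(x)=(x-\theta_a)_+/\mathbb E(g_0^1-\theta_a)_+$. The attention row is the normalization of the measure
$$\Lambda=\frac1{rN}\sum_{s,j}F_1(g_0^s)F_2(g_j^s)\,\delta_j.$$
We drop the superscript when discussing one column. The Gaussian overshoot above $\theta$ has density proportional to $e^{-\theta y-y^2/2}$ on $y>0$, so its $p$th moment is comparable to $(1+\theta)^{-p}$. Therefore, uniformly for $p\ge1$ in a bounded range,
$$\mathbb EF_a(g_0)^p\le C\pi_a^{1-p},\qquad \log(1/\pi_a)=(\gamma_a^2/2+o(1))\sigma^2.\tag{7}$$

*(1) Expected scores.* Let $\bar w_j=\mathbb EF_1(g_0)F_2(g_j)$ and $\rho=K_{0j}/\sigma^2$. Fix $\gamma_a'>\gamma_a$. Apply (1) with $p-1=|\rho|\gamma_2'/\gamma_1'$ and $q-1=|\rho|\gamma_1'/\gamma_2'$. By (7),
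$$\bar w_j\le Ce^{\gamma_1'\gamma_2'|K_{0j}|}\le C(|j|\vee n^{-1})^{-\gamma_1'\gamma_2'}.\tag{8}$$

For $|j|\ge\delta$, write $\bar w_j=\mathbb EM_\rho(z_1,z_2)$, where the $z_a$ are independent with densities $F_a$ relative to the standard Gaussian. The variable $z_a-\theta_a$ has density proportional to $ye^{-\theta_ay-y^2/2}$ on $y>0$, so it is stochastically dominated by the case $\theta_a=0$.

Thus $z_a/\sigma\to\gamma_a$ in probability, and $M_\rho\le2\exp(C_\delta(z_1^2+z_2^2)/\sigma^2)$ is bounded in $L^2$. By (2) and Lemma A.6,
$$\bar w_j-e^{\beta G(j)}\to0\quad\text{uniformly on }|j|\ge\delta.\tag{9}$$

*(2) The case $\gamma_2<2$.* Put $W=N^{-1}\sum_jF_2(g_j)$. Apply Lemma A.8(a) in each dyadic square of level $k_0$, with $k=J$ and $U_j=F_2(g_j)/\mathbb EF_2(g_0)^2$. Its hypothesis holds because $u\ge c\pi_2=N^{-\gamma_2^2/4+o(1)}$. We obtain $\|W\|_{1+\eta}\le C$ for some fixed $\eta>0$.

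Let $v$ be continuous and supported in a small fixed square $O$ away from the origin. Let $W_O\le W$ be the part of $W$ coming from $O$. Then $\Lambda(v)$ is an average of $r$ independent copies of a variable $Y$ with $|Y|\le\|v\|_\infty F_1(g_0)W_O$.

Put $a=1+\eta/2$ and $q=(1+\eta)/a$. Lemma A.7 gives $\rho(0,O)^2=O(\sigma^{-2})$, so (1) applies with $p=1+O(\sigma^{-2})$. By (7),
$$\mathbb E|Y|^a\le C\|F_1(g_0)^a\|_p\|W_O^a\|_q\le C\pi_1^{1/p-a}\le C\pi_1^{1-a}.$$
The von Bahr–Esseen inequality gives $\mathbb E|\Lambda(v)-\mathbb E\Lambda(v)|^a\le C(r\pi_1)^{1-a}\to0$. By (9) and a partition of unity, $\Lambda(v)\to\int ve^{\beta G}$ in probability for every continuous $v$ supported off the origin.

If $\beta<2$, choose $\gamma_1'\gamma_2'<2$ in (8). Then $\limsup\mathbb E\Lambda\{|x|<\delta\}\to0$ as $\delta\to0$, and $\Lambda$ converges to $e^{\beta G}dx$.

If $\beta\ge2$, then $\int e^{\beta G}=\infty$. The total mass of $\Lambda$ diverges in probability, while its mass outside any neighborhood of the origin is tight. The row therefore converges to $\delta_0$.

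*(3) Equal thresholds with $\gamma_1=\gamma_2\ge2$.* Write $F=F_1=F_2$. By (9), it suffices to show that $\Lambda(\mathbb T^2)\to\infty$ in probability.

Fix a large level $l$ and put $\ell=l\log2$. For each of the $4^l$ dyadic squares $B$, let $X_B$ be the average of $\sigma g_j$ over $B$. By Lemma A.6, both $\operatorname{Var}X_B$ and $\operatorname{Cov}(X_B,\sigma g_j)$, for $j\in B$, equal $\ell+O(1)$. The Gaussian tail bound gives
$$\mathbb P(\mathcal E)\le C/\sqrt\ell,\qquad \mathcal E=\{\max_BX_B>2\ell\}.$$

Given $g_j=z>\theta_1$ with $j\in B$, the variable $X_B$ has mean at least $2\ell-C$ and variance $\ell+O(1)$, once $N$ is large. So $\mathbb P(\mathcal E\mid g_j=z)\ge1/3$, and hence $\mathbb E[W;\mathcal E]\ge1/3$. For any fixed $T$, translation invariance and a large enough choice of $l$ give
$$\mathbb E[F(g_0);W\ge T]=\mathbb E[W;W\ge T]\ge\tfrac13-T\,\mathbb P(\mathcal E)\ge\tfrac14.$$
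The variable $F(g_0)\mathbf 1_{W\ge T}$ has second moment at most $C/\pi_1$. By Chebyshev's inequality, its average over the columns exceeds $1/5$ with probability tending to one. On that event $\Lambda(\mathbb T^2)\ge T/5$. Since $T$ is arbitrary, the proof is complete. ∎

### A.5 Stage 4: the lower bound for arbitrary additive scores

We first bound the influence of the query on one column.

**Lemma A.9.** *Fix $\alpha,\epsilon\in(0,1)$ and put $\beta'=4\sqrt{\alpha(1+2\epsilon)}$. There are $c_*\in(0,1)$ and $C$, depending only on $\alpha,\epsilon$, with the following property.*

*Let $O$ be a square of level $m\ge k_0$ at distance at least $2^{-l}$ from the origin, where $l\le m$, and let $N$ be large in terms of $m$. For any measurable $\psi\ge0$, put $\mu(B)=\sum_{j\in B}\psi(g_j)$. Suppose that*
$$e^{z^2/2}N^{-\alpha}\le u\le4^{-\epsilon m},\qquad \mathbb E_z[1\wedge\mu(V)]\le c_*u.$$
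*Then, with $X=\sigma\,\mathbb E[g_0\mid g_O]$:*

*(a) $\mathbb E_z[1\wedge\mu(O)]\le C\,2^{\beta'l}4^{-m}u$;*

*(b) $\mathbb E[(1\wedge\mu(O))\cosh X]\le C_mu$, where $C_m$ depends only on $m,\alpha,\epsilon$.*

*Proof.* *(1) Choice of scale.* Let $k\le J$ be the largest integer with $u\le4^{-\epsilon k}$, so that $k\ge m$. Define $H$ by $e^{-H}=4^{-k}u$, and put $\zeta=z^2/(2\log N)\le\alpha$. Then
$$1+\epsilon\le\frac H{k\log4}\le1+2\epsilon+\alpha-\zeta.\tag{10}$$
The upper bound follows from maximality if $k<J$, and from $u\ge N^{\zeta-\alpha}$ if $k=J$.

For a level-$k$ square $b$ away from the origin, put $U_b=1\wedge\mu(b)$. Write $\mathbb E[g_0\mid g_b]=\rho_b\xi_b$, with $\rho_b=\rho(0,b)$ and $\xi_b$ a standard Gaussian linear function of $g_b$. By Bayes' rule, the law of $g_b$ under $\mathbb P_z$ has density $M_{\rho_b}(z,\xi_b)$ relative to its law under $\mathbb P$.

*(2) The truncated first moment.* We claim that
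$$\mathbb EU_b\le3e^{-H}.\tag{11}$$
The left side does not depend on $b$. Suppose (11) fails, and fix a level-$k_0$ square $\Omega$ at distance at least $1/4$ from the origin.

For $b\subset\Omega$ we have $\rho_b\le C/\sqrt{Jk}$, while $z^2\le CJ$ and $H\le Ck$. By (2), $M_{\rho_b}(z,\xi_b)\ge c_1$ on $\{|\xi_b|\le\sqrt{2H}\}$, for a constant $c_1\in(0,1)$. The complementary event has probability at most $2e^{-H}$. Therefore $\mathbb E_zU_b\ge c_1e^{-H}$.

Scale each $U_b$ down so that equality holds. By (10), Lemma A.8(b) applies under $\mathbb P_z$ and gives
$$\mathbb E_z[1\wedge\mu(V)]\ge c_\epsilon c_14^{-k_0}u.$$
Choosing $c_*<c_\epsilon c_14^{-k_0}$ makes this a contradiction, which proves (11).

*(3) Change of measure.* For $y\ge0$,
$$\mathbb E\big[U_be^{\pm y\xi_b-y^2/2}\big]\le4e^{-H+y\sqrt{2H}}.\tag{12}$$
Indeed, (11) bounds the part where $\pm\xi_b\le\sqrt{2H}$ by $3e^{-H+y\sqrt{2H}}$. Since $U_b\le1$, the remainder is at most $\mathbb P(\xi_b>\sqrt{2H}-y)\le e^{-H+y\sqrt{2H}}$.

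For $b\subset O$, Lemma A.7 gives $\rho_b\le(l+C)/\sqrt{Jk}\le1/2$. Take $y=\rho_b|z|$. By (10),
$$y\sqrt{2H}\le4\log2\,(l+C)\sqrt{\zeta(1+2\epsilon+\alpha-\zeta)}\le\beta'(l+C)\log2,$$
because the expression under the root increases on $[0,\alpha]$. So (3) and (12) give $\mathbb E_zU_b\le C2^{\beta'l}e^{-H}$. Summing over the $4^{k-m}$ squares $b\subset O$ proves (a).

For (b), Lemma A.7 gives $\operatorname{Var}X\le C_m$. Also $\mathbb E[X\mid g_b]=y\xi_b$ with $y=\sigma\rho_b\le C_m/\sqrt k$. Hence $\mathbb E[\cosh X\mid g_b]\le C_m\cosh(y\xi_b)$. By (12) and $H\le Ck$, we get $\mathbb E[U_b\cosh X]\le C_me^{-H}$. Summing again proves (b). ∎

*Proof of Proposition A.2.* Take $\alpha=0$ in case (ii). Fix $\alpha'\in(\alpha,1)$, $\epsilon\in(0,1)$ and $m\ge k_0$. Put $\tau=4^{-\epsilon m}$. We use Lemma A.9 with parameters $\alpha',\epsilon$.

*(1) Fixing the query.* Now let $\mathbb P_z$ denote conditioning on the whole row $g_0=z\in\mathbb R^r$. Put $T=2\sqrt{\log(r\sigma)}$. We can choose deterministic vectors $z=z(N)$ such that
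$$\max_s|z_s|\le T,\qquad N^{-\alpha'}\sum_se^{z_s^2/2}\le\tau/2,$$
and such that the row converges to $\nu$ in $\mathbb P_z$-probability.

To see this, draw $z$ from its Gaussian law. The first condition holds with probability tending to one by a union bound. So does the second, since $\mathbb E[e^{z_s^2/2};|z_s|\le T]\le T$ and $rTN^{-\alpha'}\to0$. For the third, apply Markov's inequality to the conditional mean of the bounded-Lipschitz distance between the row and $\nu$.

Put $\mu_s=\sum_j\Psi_s(z,g_j^s)\delta_j$ and $\mu=\sum_s\mu_s$. The $\mu_s$ are independent under both $\mathbb P_z$ and $\mathbb P$. Multiplying all $\Psi_s$ by one positive number does not change the attention. Since $\mathbb P_z(\mu(V)>0)\to1$, continuity lets us choose that number so that
$$\sum_su_s=c_*\tau/2,\qquad u_s:=\mathbb E_z[1\wedge\mu_s(V)].$$
The inequality $1\wedge\sum x_s\ge1-\prod(1-1\wedge x_s)$ and independence give
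$$\mathbb E_z[1\wedge\mu(V)]\ge1-e^{-c_*\tau/2}\ge c_*\tau/4.\tag{13}$$
The numbers $\bar u_s=u_s/c_*+e^{z_s^2/2}N^{-\alpha'}$ sum to at most $\tau$. Lemma A.9 therefore applies to column $s$ with $u=\bar u_s$.

*(2) Proof of (i).* Let $U\subset\mathbb T^2$ be an open rectangle with corners in $2^{-m}\mathbb Z^2$, at distance at least $2^{-l}$ from the origin, where $l\le m$. Sum Lemma A.9(a) over the columns and over the level-$m$ squares covering $U$. This gives
$$\mathbb E_z[1\wedge\mu(U)]\le C2^{\beta'l}\operatorname{area}(U)\,\tau.$$
Weak convergence gives $\mu(U)\ge(\nu(U)-o(1))\mu(V)$ with probability tending to one. By (13), the left side is at least $\nu(U)c_*\tau/4-o(1)$.

The factor $\tau$ cancels. Thus $\nu(U)\le C2^{\beta'l}\operatorname{area}(U)$, with $C$ independent of $m$. As $m$ is arbitrary, $\nu$ has density at most $C|x|^{-\beta'}$ off the origin. Finally, $\beta'=4\sqrt{\alpha'(1+2\epsilon)}$ can be made arbitrarily close to $4\sqrt\alpha$.

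*(3) Proof of (ii).* Now $T=o(\sigma)$. Take a square in $\mathbb T^2$ of side $2^{-m}$ with dyadic rational center, at distance at least $2^{-m}$ from the origin. Let $O$ be the corresponding level-$m$ square of nodes. Let $v:\mathbb T^2\to[0,1]$ be continuous and supported in the interior of the square, and let $v'$ be its reflection through the center.

Put $Y_s=\mu_s(v)-\mu_s(v')$. For large $N$ the reflection is a graph automorphism. So under $\mathbb P$, with $z$ held fixed inside $\Psi_s$, the $Y_s$ are independent and symmetric. Hence $\mathbb E\tanh(\sum_sY_s)=0$.

Let $M_s$ be the density of $g^s_O$ under $\mathbb P_z$ relative to $\mathbb P$, and let $X_s$ be as in Lemma A.9. In (2) we have $\rho\le C_m/\sigma$, $\rho\xi=X_s/\sigma$ and $|z_s|=o(\sigma)$. Uniformly in $s$, therefore,
$$-o(1)(1+X_s^2)\le\log M_s\le o(1)(1+|X_s|),\qquad\text{so}\qquad |M_s-1|\le o(1)\cosh X_s.$$
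Change the law of one column at a time. Use $\mathbb E(M_s-1)=0$ and $|\tanh(y+Y_s)-\tanh y|\le2(1\wedge\mu_s(O))$. Lemma A.9(b) then gives
$$\Big|\mathbb E_z\tanh\Big(\sum_sY_s\Big)\Big|\le2\sum_s\mathbb E\big[|M_s-1|(1\wedge\mu_s(O))\big]=o(1).\tag{14}$$

Suppose $\nu(v)-\nu(v')=2\lambda>0$. Then $\sum_sY_s\ge\lambda\mu(V)$ with $\mathbb P_z$-probability tending to one. Since $\tanh(\lambda x)\ge\tanh(\lambda)(1\wedge x)$ for $x\ge0$, (13) contradicts (14). Exchanging $v$ and $v'$, we conclude that $\nu(v)=\nu(v')$.

Two reflections with nearby centers compose to a small translation. So near each $x\ne0$, the measure $\nu$ is invariant under small dyadic translations, and by continuity under all small translations. It therefore has locally constant density on the punctured torus, which is connected. ∎

### A.6 From the convergence results to the width laws

*Proof of Corollary A.5.* With one threshold, take $\theta=\sqrt\beta\,\sigma$ and $r=\lceil\sigma/\pi_1\rceil=N^{\beta/4+o(1)}$. Proposition A.1 gives convergence to $\nu_\beta$.

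Conversely, suppose a one-threshold layer converges to $\nu_\beta$ with $r\le N^\alpha$ along a subsequence. Then $r\pi_1\to\infty$, so $\theta/\sigma$ is bounded there. Any limit point $\gamma$ satisfies $\gamma^2=\beta$ by Proposition A.1(ii), and $\alpha\ge\gamma^2/4$ by (7).

With two thresholds, take $0<\gamma_2<2$, $\gamma_1=\beta/\gamma_2$ and $r=\lceil\sigma/\pi_1\rceil$. The layer converges to $\nu_\beta$ with width exponent $\beta^2/(4\gamma_2^2)$. Letting $\gamma_2\uparrow2$ sufficiently slowly attains $\beta^2/16$. Proposition A.2(i) rules out any smaller exponent, because the density of $\nu_\beta$ is comparable to $|x|^{-\beta}$. ∎

### A.7 Beyond nonnegative coordinatewise features

*Proof of Proposition A.3.* Discard features with $\mathbb E\psi_t(g_0)=0$, and move constants into $\varphi_t$ so that $\mathbb E\psi_t(g_0)=1$. Then divide the query features by their sum wherever it is positive. These operations change neither $A$ nor $\mathcal N$.

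Now $\sum_t\varphi_t\le1$. On $\mathcal N$ we have $N/\kappa\le Z_0\le T:=\kappa N$, so every product $\varphi_t(g_0)\psi_t(g_j)$ is at most $T$. For $q\ge1$ it follows that
$$A_{0j}\mathbf 1_{\mathcal N}\le\frac\kappa N\,T^{1-1/q}\sum_t\big(\varphi_t(g_0)\psi_t(g_j)\big)^{1/q}.$$
The two rows have maximal correlation $\rho=|K_{0j}|/\sigma^2$. Choose
$$q=1+\rho\sqrt{\log D/\log T},\qquad p=1+\rho\sqrt{\log T/\log D}\ge q.$$
By (1) and concavity, the expectation of the sum is at most $\sum_t(\mathbb E\varphi_t(g_0))^{1/p}\le D^{1-1/p}$. The first claim follows from $1-1/p\le p-1$ and $1-1/q\le q-1$.

Suppose $D\le N^\alpha$ with $0<\alpha<1$ along a subsequence, adding a zero feature if $D=1$. For continuous $v\ge0$ supported off the origin, the first claim gives
$$\liminf\mathbb P(\mathcal N)\,\nu_\beta(v)\le\kappa\int v\,e^{4\sqrt\alpha\,|G|}.$$
Letting the support approach the origin forces $\beta\le4\sqrt\alpha$. ∎

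*Proof of Proposition A.4.* Choose integers $p\to\infty$ slowly enough that $\sigma^{4p}/r\to0$. With $\mathrm{He}_a$ the probabilists' Hermite polynomials, take the truncated Wick exponential
$$\varphi(x)=\psi(x)=\sum_{a=0}^p\frac{(\sqrt\beta\,\sigma)^a}{a!}\,\mathrm{He}_a(x).$$
Hermite orthogonality gives $\mathbb Ew_{0j}/r=\sum_{a\le p}(\beta K_{0j})^a/a!$. By Lemma A.6, this approaches $e^{\beta G(j)}$ uniformly away from the origin. It is also bounded in absolute value by $C(|j|\vee n^{-1})^{-\beta}$.

Hypercontractivity gives $\|\mathrm{He}_a\|_4\le3^{a/2}\sqrt{a!}$ under the standard Gaussian [17, Chapter 5]. Hence $\|\varphi\|_4\le C\sigma^p$, and uniformly in $j$,
$$\mathbb E\,|w_{0j}-\mathbb Ew_{0j}|/r\le C\sigma^{2p}/\sqrt r\longrightarrow0.$$
Since $\beta<2$, it follows that $(rN)^{-1}\sum_jw_{0j}v(j)\to\int ve^{\beta G}$ in probability for every continuous $v$. Dividing by the case $v=1$ completes the proof. ∎
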